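# The Price of Judging the Risk after Sieving out Constraints in Scenario Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-degenerate scenario program with $N$ scenarios, the number of support constraints reveals the risk of the solution to within about $N^{-1/2}$, in any dimension and without validation data. We show that discarding constraints destroys this property. After the optimal removal of a fixed fraction of the scenarios, no function of the data estimates the risk uniformly consistently, even for non-degenerate linear programs with additive uncertainty. We then determine the price of restoring it. If the decision may violate $L$ more scenarios than the optimal removal, at no higher cost, the best possible accuracy has order $(1+L)^{-1/2}$, however large $N$ is. We also find the sharp trade-off for programs with few support constraints, and a lower bound in fixed dimension. In both sharp results, setting scenarios aside for validation is optimal.

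## I. Introduction

Decisions often have to be taken before the parameters of their constraints are known. Chance-constrained optimization handles this by limiting the risk, that is, the probability of a violation. When the distribution is available only through samples, the scenario approach [2], [3] enforces one constraint per sample and bounds the risk of the solution.

Two refinements reduce its conservatism. Sampling-and-discarding [4], [5] removes $R$ of the $N$ scenarios to lower the cost. With the best removal, it is the sample average approximation of the chance constraint [6]. Wait-and-judge [7] evaluates the risk from the observed number $k$ of support constraints. For non-degenerate programs this evaluation is two-sided: the risk is close to $k/N$ [8], [9]. No data have to be reserved for validation.

Picallo and Dörfler [1] combined the two refinements into a bound that depends on $k$ and $R$, and asked for tighter bounds. Later work gives exact results for a particular removal scheme [10] and further bounds for general removal [11]. Calafiore [12] recently determined the exact worst case of certificates based on the observed complexity, and also derived bounds for optimal and sequential discarding. Validation samples are combined with support counts in [13].

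These results assess the risk through prescribed statistics. An example on which such a bound is attained only shows the limits of those statistics. Cross-validation, the bootstrap, or a better notion of complexity might still recover the risk. The underlying question is whether the risk of a sieved solution can be judged from the data at all. We give three answers, which cover every way of using the data.

- Over all non-degenerate programs, the risk after optimal removal can be estimated consistently if and only if $R/N\to0$. For $R$ proportional to $N$, allowing $L$ extra violations gives a best possible accuracy of order $(1+L)^{-1/2}$ (Theorem 3 and Corollary 1).
- With $k$ support constraints, the best accuracy after optimal removal has order $\sqrt{Rk\ln R}/N$. We determine, up to constants, the whole curve along which it improves to $\sqrt R/N$ as $L$ grows (Theorem 4).
- In dimension $d$, accuracy of order $\sqrt R/N$ requires $L$ to be at least of order $\sqrt{Rd}$ (Theorem 5).

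The obstruction is a form of the winner's curse. Our choice of prior is guided by Tweedie's formula for selected means [14]. Inference on a selected alternative is studied in [15], and the length of conditionally valid intervals in [16]. For overparameterized learning, [17] shows that generalization bounds cannot be uniformly tight. To our knowledge, neither the trade-off above nor an impossibility result within the non-degenerate class was known. In that class the risk is observable until constraints are discarded.

Section II recalls the necessary background. Section III states the results and illustrates the mechanism. Section IV discusses the consequences for power systems, and Section V concludes. The proofs are in the appendices.

## II. Definitions and known results in the scenario approach

**Definition 1 (problem and risk).** A problem consists of a closed convex set $\mathcal X\subseteq\mathbb R^d$, a cost $c^Tx$, closed convex sets $\mathcal X_\delta$, and a distribution $P$ of $\delta$. The risk of $x$ is $V(x)=P(x\notin\mathcal X_\delta)$. The uncertainty is *additive* if $\mathcal X_\delta=\{x:Ax\le u(\delta)\}$ for a fixed matrix $A$.

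The scenarios $\delta^{(1)},\dots,\delta^{(N)}$ are independent with distribution $P$. All maps are assumed measurable.

**Definition 2 (support constraint).** The scenario program of a list of scenarios minimizes $c^Tx$ over the points of $\mathcal X$ that satisfy all of them. A scenario is a support constraint if deleting it lowers the optimal cost.

**Assumption 1 (non-degeneracy).** For every sample size, almost surely, the scenario program has a unique solution, and its support constraints alone give the same solution.

### A. Risk given support constraints [7]–[9]

The two-sided bound of [8], with the explicit estimates of [9], gives the following.

**Theorem 1.** There is an absolute constant $C$ such that, under Assumption 1 and for every $\beta\in(0,1)$, the solution $x_N^*$ and its number $k$ of support constraints satisfy
$$|V(x_N^*)-k/N|\le C\sqrt{\ln(2N/\beta)/N}$$
with probability at least $1-\beta$.

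### B. Discarding constraints [1], [4]

**Definition 3 (optimal removal).** Let $\nu(x)$ be the number of scenarios violated by $x$, and let
$$J_R=\min\{c^Tx:\ x\in\mathcal X,\ \nu(x)\le R\}.$$
We write $x^*_{N,R}$ for a minimizer. It solves the scenario program of the scenarios it satisfies, which we call *kept*. Its support constraints are those of that program.

**Theorem 2 ([4]).** Suppose that all scenario programs have a unique solution and a feasible set with nonempty interior. If a removal algorithm deletes $R$ scenarios and the resulting solution $x$ almost surely violates all of them, then
$$\Pr(V(x)>\epsilon)\le\binom{R+d-1}{R}\sum_{i=0}^{R+d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$

The bound of [1] uses the observed $k$ instead of $d$, at the price of a factor $\binom NR$. Unlike Theorem 1, neither bound locates the risk. They only limit it from above.

## III. Judging the risk after discarding constraints

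We allow a decision to fall short of optimal removal by a given number of scenarios.

**Definition 4 (slack).** A decision $x\in\mathcal X$ is *$(R,L)$-optimal* if $c^Tx\le J_R$ and $\nu(x)\le R+L$. We call $L$ the slack.

For $L=0$ these are exactly the solutions obtained by optimal removal.

**Definition 5 (procedure).** A procedure knows everything about the problem except $P$. It sees all $N$ scenarios, may randomize, and returns a decision $\hat x$ and a number $\hat v$. It *succeeds with accuracy $w$* if $\hat x$ is $(R,L)$-optimal and $|\hat v-V(\hat x)|\le w$.

Fix $\beta\in(0,1/2)$. Accuracy $w$ is *unattainable* on a family of distributions if, for every procedure, some member of the family makes its probability of success at most $\beta$. The procedure then fails with probability close to one.

From now on, $c_0$, $C$ and $R_0$ denote positive constants that depend only on $\beta$ and may change between occurrences. The integers $N,R,L$ satisfy
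$$R_0\le R\le N/10,\qquad 0\le L\le R/100 .$$
The programs in the lower bounds may depend on these parameters.

### A. Without a bound on the complexity

**Theorem 3.**

(a) There is a procedure that succeeds with accuracy $1/\sqrt{\beta(1+L)}$, with probability at least $1-\beta$, on every problem satisfying Assumption 1.

(b) There are a linear program with additive uncertainty and a family of distributions, all satisfying Assumption 1, on which the accuracy
$$c_0\,\frac RN\,\frac1{\sqrt{1+L}}$$
is unattainable.

(c) Statement (b) holds with $L+\ln R$ in place of $1+L$ even if the procedure may replace $R$ by any integer in $[R/2,R]$ after seeing the data.

The procedure in (a) keeps $L$ scenarios for validation. For fixed $R/N$, parts (a) and (b) match. In the worst case, the other $N-L$ scenarios therefore improve the judgement by no more than a constant factor. Part (c) covers the choice of $R$ from the data, as is done in [1].

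**Corollary 1.** Let $N\to\infty$ and $R\le N/10$. The risk $V(x^*_{N,R})$ can be estimated consistently, uniformly over all problems satisfying Assumption 1, if and only if $R/N\to0$.

**Remark 1 (one-sided certificates).** Let $\hat\epsilon$ be any function of the data such that $\Pr(V(x^*_{N,R})>\hat\epsilon)\le\beta$ for all $P$. Apply (b) with $L=0$ and $\hat v=\hat\epsilon$. For some $P$, with probability at least $1-2\beta$, the certificate exceeds the true risk by more than $c_0R/N$. No refinement of the bound of [1] can avoid this.

### B. Given the number of support constraints

The setting of [1] is a solution with few support constraints. We say that a problem has *complexity at most $k$* if it satisfies Assumption 1 and, for all $N/2\le n\le N$ and $r\le R$,
$$\Pr(x^*_{n,r}\text{ has more than }k\text{ support constraints})\le\beta .$$

**Theorem 4.** Let $3\le k\le R^{1/4}$, $H=k\ln R$ and $L\le\sqrt{RH}$. Put
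$$w=\frac1N\sqrt{\frac{RH}{1+L\sqrt{H/R}}}.\tag{1}$$

(a) There is a procedure that succeeds with accuracy $Cw$, with probability at least $1-2\beta$, on every problem of complexity at most $k$.

(b) There are a linear program with additive uncertainty and a family of distributions, all of complexity at most $k$, on which the accuracy $c_0w$ is unattainable.

At $L=0$, the accuracy $\sqrt{Rk\ln R}/N$ is reached by reporting the fraction of violated scenarios. Up to a constant, nothing else in the data improves on it in the worst case. At the other end, the binomial accuracy $\sqrt R/N$ requires a slack of order $\sqrt{Rk\ln R}$. Any removal scheme whose risk always concentrates at the binomial scale must pay this slack.

**Remark 2 (larger $k$).** For every $k\le N/2$ with $kR/N\ge C$, part (b) also holds with $H=kR/N$ in (1). For fixed $R/N$, this connects Theorems 3 and 4 and loses only the logarithm. The proof is in Appendix III.

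### C. Given the dimension

The programs above have many more variables than support constraints. The phenomenon also occurs when the dimension is bounded, although we do not claim Assumption 1 for the next example.

**Theorem 5.** Let $C\le d\le c_0R$ and $L\le\sqrt{Rd}$. There are a program with polyhedral constraints in $\mathbb R^d$ and a family of distributions on which the accuracy
$$c_0\,\frac{\sqrt R}{N}\,\min\Big\{d^{1/6},\ \big(\sqrt{Rd}/L\big)^{1/4}\Big\}$$
is unattainable.

Hence, for large $d$, an accuracy of order $\sqrt R/N$ with a dimension-free constant requires a slack at least of order $\sqrt{Rd}$.

### D. Illustrative example

Consider a long catalogue of designs sorted by cost. Each scenario rules out design $a$ independently with probability $p_a\in\{0.1,0.2\}$. Let $Y_a$ be the number of scenarios that rule it out. With $R=0.05N$, optimal removal selects the cheapest design with $Y_a\le R$.

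Draw the $p_a$ independently, with the good designs so rare that both values are equally likely given $Y_a\le R$. All the information on the risk of the selected design is then contained in $R-Y_a$. As $N\to\infty$, this number becomes geometric, with ratio $9/19$ if $p_a=0.1$ and ratio $4/19$ if $p_a=0.2$.

The total variation distance between these two laws is $5/19$. So the risk is either 10% or 20%, and in the limit no method can tell which with probability above $12/19\approx63\%$.

This catalogue is degenerate. The proofs turn it into a non-degenerate linear program, to which Theorem 1 applies before discarding. They also use a continuous prior that remains ambiguous for every design within the slack.

## IV. Power System Application

In the linearized optimal power flow of [1], each scenario imposes
$$V_{\min}\mathbf 1\le|V|^{(i)}+Ax\le V_{\max}\mathbf 1,$$
where $A$ is a fixed sensitivity matrix and $|V|^{(i)}$ is a sampled voltage profile. The uncertainty is additive, which makes the limiting scenarios easy to identify.

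This structure alone does not make the risk observable. Program (2) below, which proves the lower bounds of Theorems 3 and 4, has this form. Its variables $z_a$ are the shares of new generation placed on separate laterals, and its random caps are their voltage headrooms. The distributions are artificial, so the theorems do not say that a particular feeder behaves this way. They say that a distribution-free argument cannot exclude it.

The upper bounds lead to the following way of operating.

1. Set aside $h$ scenarios chosen at random.
2. Apply optimal removal to the others, discarding about $R(1-h/N)$ of them, plus the small margin given in Appendix III.
3. Judge the set-points by their violation frequency on the $h$ reserved scenarios.

With $h$ proportional to $LN/\sqrt{Rk\ln R}$, this attains (1). For very small slack, one takes $h=0$ and reports the fraction of violated scenarios.

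## V. Conclusions

Without discarding, the same scenarios can determine a decision and reveal its risk. After optimal discarding they cannot, whichever statistic is used. The information is recovered by giving up empirical optimality, and validation does this at the optimal rate.

Our constants are not optimized. The trade-off is sharp for $3\le k\le R^{1/4}$, and for unrestricted complexity at fixed $R/N$. The exact dependence on $d$ for small slack remains open. So does the observability of the risk for specific heuristics, such as greedy removal, whose slack can be large.

## Appendix I. A catalogue with ambiguous risks

Write $b(i;n,p)=\binom ni p^i(1-p)^{n-i}$.

**Lemma 1.** Let $y\le N/10$ be a positive integer. Let $0<\lambda\le1/3$ with $\lambda^2y\ge1$, and let $W\ge1/\lambda$ and $\Lambda\ge1$. There are a law $\pi$ on $[y/N,(1+6\lambda)y/N]\subset[0,1/2]$ and an integer $M$, with $\Lambda\le M\le5\Lambda e^{15\lambda^2y}$, that have the following properties. If $p_1,\dots,p_M$ are independent with law $\pi$ and, given these, the $Y_a\sim\mathrm{Bin}(N,p_a)$ are independent, then:

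(i) $\Pr(\min_aY_a>y)\le e^{-\Lambda}$, and $\Pr(\min_aY_a\le y-j)\le2\Lambda e^{-\lambda j}$ for all $j\ge0$.

(ii) If $|y'-y|\le W$, the density of $p_a$ given $Y_a=y'$ is at most $3(N/y)\sqrt{W/\lambda}$.

*Proof.* Parametrize $p=p(u)$ by
$$\frac{p}{1-p}=\frac{y}{N-y}\,e^u,\qquad u\in[\lambda,3\lambda].$$
Since $u\le1$, we have $y/N\le p\le e^uy/N\le(1+6\lambda)y/N$. Put $\alpha=\sqrt{\lambda/W}\le\lambda$, and give $u$ the density proportional to
$$\frac{\exp\big(-(u-2\lambda)^2/(2\alpha^2)\big)}{b(y;N,p(u))}.$$

As a function of $u$, the ratio $b(y';N,p(u))/b(y;N,p(u))$ is proportional to $e^{u(y'-y)}$. The posterior of $u$ given $Y_a=y'$ is therefore the normal law with mean $2\lambda+\lambda(y'-y)/W$ and standard deviation $\alpha$, conditioned on $[\lambda,3\lambda]$.

If $|y'-y|\le W$, this interval contains the mean and one standard deviation on at least one side of it. It thus has normal probability at least $0.34$, and the posterior density of $u$ is at most $1.2/\alpha$. Since $dp/du=p(1-p)\ge y/(2N)$, this proves (ii).

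Let $F$ be the unconditional distribution function of $Y_a$, and take $M=\lceil\Lambda/F(y)\rceil$. Then $(1-F(y))^M\le e^{-\Lambda}$ and $MF(y)\le2\Lambda$. For $i\le y$,
$$\frac{b(i-1;N,p)}{b(i;N,p)}=\frac{i(1-p)}{(N-i+1)p}\le e^{-u}\le e^{-\lambda}.$$
Hence $F(y-j)\le e^{-\lambda j}F(y)$, and a union bound gives (i).

It remains to bound $M$. For $y-2\sqrt y\le i\le y$, the inequality $e^u-1-u\le u^2$ gives
$$\frac{b(i;N,p(u))}{b(i;N,y/N)}=\frac{e^{ui}}{\big(1+\frac yN(e^u-1)\big)^N}\ge e^{-u(y-i)-yu^2}\ge e^{-15\lambda^2y}.$$
The law $\mathrm{Bin}(N,y/N)$ has median $y$ and variance at most $y$. By Chebyshev's inequality, it gives this range probability at least $1/4$. Thus $F(y)\ge e^{-15\lambda^2y}/4$, which gives the bound on $M$. ∎

A *catalogue* consists of one or more independent blocks of designs given by Lemma 1. The blocks have common $\lambda$ and $W$, and levels $y\in[R/4,R]$. We write $y(a)$ for the level of the block of design $a$.

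A scenario contains independent bits $B_a\sim\mathrm{Bernoulli}(p_a)$. It may also contain other variables, independent of the bits, whose law does not depend on $p$. We let $Y_a$ be the number of scenarios with $B_a=1$. The family of distributions is obtained by letting $p$ range over the support of the prior.

**Lemma 2.** Let $E$ be an event determined by the sample, of probability at least $1-\beta/2$ when $p$ is drawn from the prior. Suppose that, on $E$, every decision $x$ with which a procedure could succeed determines a design $a$ such that:

- $|Y_a-y(a)|\le W$;
- for any fixed values of the other $p_b$, the risk $V(x)$ is affine in $p_a$ with slope at least $1/8$.

Then the accuracy $\dfrac{\beta R}{400N}\sqrt{\lambda/W}$ is unattainable.

*Proof.* Call this accuracy $w$, and draw $p$ from the prior. Condition on a sample in $E$ and on the randomness of the procedure. This fixes $\hat x$, $\hat v$ and, if success is possible, $a$. The coordinates of $p$ remain independent, and $p_a$ has its posterior law given $Y_a$.

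Condition also on all $p_b$ with $b\ne a$. Success then confines $p_a$ to an interval of length at most $16w$. By Lemma 1(ii), this has probability at most
$$16w\cdot12\,(N/R)\sqrt{W/\lambda}<\beta/2 .$$
The prior average of the success probability is thus at most $\beta$, so some $p$ has success probability at most $\beta$. ∎

## Appendix II. Proof of Theorem 3 and Corollary 1

### A. A non-degenerate linear program

For designs $a=1,\dots,M$, with $M\ge2$, consider
$$\begin{aligned}\min_{z,t}\quad&t-3\sum_a a\,z_a\\ \text{s.t.}\quad&z\ge0,\quad\textstyle\sum_az_a\le1,\quad0\le t\le1,\\&t\ge T,\quad z_a\le u_a(\delta)\ \text{ for all }a.\end{aligned}\tag{2}$$
The last line is the uncertain constraint. Besides its bits, a scenario contains variables $T,U$ uniform on $(0,1)$ and a label, all independent. Fix $\eta>0$ with $\eta M^2<1/3$. The label determines one of two kinds of scenario.

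- An *ordinary* scenario caps every design with $B_a=1$ at $u_a=\eta(1+U)$.
- A *key* of type $(j,v)$, with $1\le j\le g$ and $0\le v<q$, ignores its bits. It caps at $u_a=\eta U$ every design for which the $j$th base-$q$ digit of $a-1$ differs from $v$.

A design that the scenario does not cap has $u_a=2$. Keys are used only for Theorem 4, where $g$ and $q$ are specified.

For any list of scenarios, let $a^*$ be the largest design that none of them caps, with $a^*=0$ if there is none. The solution is unique. The variable $t$ equals the largest $T$, or zero for the empty list. Each $z_a$ with $a>a^*$ equals its smallest cap, and $z_{a^*}$, if present, takes the remaining mass. In particular,
$$a^*\le\sum_aa\,z_a\le a^*+2\eta M^2.\tag{3}$$

Almost surely, no two scenarios tie for the largest $T$ or for a smallest cap. The support constraints are then the scenario with the largest $T$ and those attaining the smallest cap of some $a>a^*$. They alone give the same solution, so Assumption 1 holds for every $p$.

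### B. The lower bound

**Proposition 1.** Let $\mathcal R$ be a nonempty set of integers in $[R/2,R]$. Let $0<\lambda\le1/200$ with $\lambda^2R\ge4$. Suppose that a scenario is a key with probability at most $1/2$. Let $K\ge0$ be an integer such that the sample contains more than $K$ keys with probability at most $\beta/8$. Put
$$\Lambda=\ln\frac{8|\mathcal R|}{\beta},\qquad W_0=\frac1\lambda\ln\frac{16\Lambda|\mathcal R|}{\beta},\qquad W=L+2K+W_0,$$
and assume $W\le R/64$. For each $\rho\in\mathcal R$, take one block of level $\rho-K$, and number the designs in increasing order of $\rho$. Then
$$\ln M\le\ln(5\Lambda|\mathcal R|)+15\lambda^2R.\tag{4}$$
For program (2), the accuracy $\frac{\beta R}{400N}\sqrt{\lambda/W}$ is unattainable, even if the procedure may return a $(\rho,L)$-optimal decision for any $\rho\in\mathcal R$.

*Proof.* All levels lie in $[R/4,R]$, and (4) follows from Lemma 1. Let $E$ be the intersection of the following events.

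1. In each block, of level $y$ say, $y-W_0<\min_aY_a\le y$.
2. There are at most $K$ keys.
3. More than $N/4$ scenarios have $T>1/2$.
4. For all $a\ne b$, more than $R/64$ ordinary scenarios have $U<1/2$, $B_a=0$ and $B_b=1$.

The first two events fail with total probability at most $3\beta/8$. In the fourth, each count is binomial with mean at least $R/32$, so Chernoff's bound gives a failure probability of at most $M^2e^{-R/256}$. For large $R$, (4) gives $\ln M\le R/1000$. The last two events therefore fail with total probability at most $\beta/8$, and $\Pr(E)\ge1-\beta/2$.

Assume $E$, and let $x=(z,t)$ be $(\rho,L)$-optimal.

*The decision selects a design.* The block of $\rho$ contains a design $a_0$ with $Y_{a_0}\le\rho-K$. The decision with $z_{a_0}=1$ and $t=1$ violates at most $\rho$ scenarios. Hence $J_\rho\le1-3a_0$, and so $\sum_aa\,z_a\ge a_0-1/3$.

If $z_a\le2\eta$ for all $a\ge a_0$, this sum would be at most $a_0-1+2\eta M^2<a_0-1/3$. Thus the largest design $a$ with $z_a>2\eta$ exists and satisfies $a\ge a_0$. In particular, $y(a)\ge\rho-K$.

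*Its count is close to its level.* The decision violates every ordinary scenario with $B_a=1$, so $Y_a-K\le\rho+L$. Together with the first event, this gives
$$y(a)-W_0<Y_a\le y(a)+2K+L .$$

*The risk depends on $p_a$.* The number of violated scenarios with $B_a=0$ is at most
$$\rho+L-(Y_a-K)<W\le R/64 .$$
By the fourth event, $z_b\le3\eta/2$ for every $b\ne a$. By the third event and $\rho+L\le N/5$, we have $t>1/2$.

Let $Q$ be the probability that a new scenario is ordinary and that $x$ satisfies all its constraints other than the cap on $z_a$. Then
$$V(x)=P(\text{key, violated})+P(\text{ordinary})-(1-p_a)Q .$$
Neither $Q$ nor the first two terms depend on $p_a$. Moreover,
$$Q\ge P(\text{ordinary},\ T\le1/2,\ U\ge1/2)\ge1/8 .$$
Lemma 2 now applies. ∎

*Proof of Theorem 3.* For (a), set aside $L$ scenarios and remove $R$ of the others optimally. The solution costs at most $J_R$ and violates at most $R+L$ scenarios. Report its violation frequency on the reserved scenarios and apply Chebyshev's inequality. For $L=0$, any $\hat v\in[0,1]$ suffices.

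For (b) and (c), use Proposition 1 without keys, with $K=0$ and $\lambda=1/200$. Taking $\mathcal R=\{R\}$ gives $W\le L+C$. Taking all integers in $[R/2,R]$ gives $W\le L+C\ln R$. In both cases $W\le R/64$ for large $R$. ∎

*Proof of Corollary 1.* Necessity follows from Theorem 3(b) with $L=0$, along a subsequence on which $R/N$ stays bounded away from zero.

For sufficiency, note that $x^*_{N,R}$ solves the scenario program of any $N-R$ kept scenarios. Apply Theorem 1 to each of the $\binom NR$ subsets of size $N-R$, with confidence parameter $1/\big(N\binom NR\big)$. With probability at least $1-1/N$, the fraction of support constraints in the chosen subset estimates the risk to within
$$C\sqrt{\Big(\ln N+\ln\tbinom NR\Big)\Big/N}.$$
This tends to zero when $R/N\to0$. ∎

## Appendix III. Proof of Theorem 4

### A. The lower bound

Take $g=k-2$ and $q=\lceil R^{1/10}\rceil$. Give each of the $gq$ key types probability $4\ln R/N$. The expected number of keys is at most $4qH$, so Markov's inequality allows $K=\lceil32qH/\beta\rceil$. Take $\mathcal R=\{R\}$ and $\lambda^2R=H/1000$.

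Since $k\le R^{1/4}$,
$$K\lambda\le C\,R^{1/10+3/8-1/2}(\ln R)^{3/2}\longrightarrow0 .$$
Thus, for large $R$, we have $W\le L+C/\lambda\le R/64$, and the hypotheses of Proposition 1 hold. The unattainable accuracy is at least
$$c_0\,\frac RN\,\frac{\lambda}{\sqrt{1+L\lambda}},$$
which has the order of (1).

It remains to verify the complexity. By (4), for large $R$ we have $\ln M\le H/30\le g\ln q$. Different designs therefore have different strings of $g$ digits.

Fix $N/2\le n\le N$ and $r\le R$. Choose $\eta$ small enough that, with probability at least $1-\beta/4$, any two of the $N$ values of $T$ differ by more than $6\eta M^2$. For large $R$, with probability at least $1-\beta/4$, more than $R$ of the first $n$ scenarios have $T>1/2$. On these two events the following holds for $x^*_{n,r}$, where $a^*$ is defined from its kept scenarios.

*Claim. Every scenario that has $T<1/2$ and does not cap $a^*$ is kept.* If $a^*=0$, the second condition is void.

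Suppose otherwise. Reinstate that scenario, and discard instead the kept scenario with the largest $T$, which exceeds $1/2$. Then $t$ decreases by more than $6\eta M^2$. The design $a^*$ stays uncapped, so by (3) the other cost term increases by at most $6\eta M^2$. This contradicts optimality and proves the claim.

Except with probability $gq/R\le\beta/2$, every key type occurs among the first $n$ scenarios with $T<1/2$. By the claim, at least one key is then kept for each digit $j$.

Order the kept keys by $U$, and recall that their caps lie below all ordinary caps. A key attains a smallest cap only if it is the first to cap some design. There are two cases.

- Two kept keys prescribe different values for one digit. After the first such conflict, all designs are capped. Only the first key of each digit and the first conflicting key can attain a smallest cap.
- There is no conflict. The first keys of the $g$ digits cap all designs but at most one. That design contributes at most one more support constraint.

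In both cases, the caps give at most $g+1$ support constraints. The variable $t$ gives one more, for a total of at most $k$. This proves (b). ∎

*Proof of Remark 2.* Put $H=kR/N$. Use Proposition 1 without keys, with $\mathcal R=\{R\}$ and $\lambda^2R=H/40000$. The unattainable accuracy is obtained as above.

Among the first $n$ scenarios, consider the $k-1$ with the smallest $U$. Except with probability $M^2e^{-(k-1)R/(4N)}$, they contain, for each pair $a\ne b$, a scenario with $T<1/2$, $B_a=0$ and $B_b=1$. By (4), this probability is at most $\beta/2$ when $H\ge C$. By the claim, the smallest cap of every $b>a^*$ is then attained among these $k-1$ scenarios. There are thus at most $k$ support constraints. ∎

### B. The upper bound

The next lemma uses the moment relation of [7] at a reduced sample size, in the manner of Clarkson and Shor [18].

**Lemma 3.** Let Assumption 1 hold, let $k$ and $H$ be as in Theorem 4, and let $N/2\le n\le N$. With probability at least $1-1/R$, the following holds for every sublist of $n$ sampled scenarios. If its solution $x$ has at most $k$ support constraints and violates $r\le R$ of the $n$ scenarios, then
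$$|nV(x)-r|\le5\sqrt{RH}.$$

*Proof.* Call a list *irreducible* if all its members are support constraints of its own program. By Assumption 1, almost surely, the support constraints of any sublist form an irreducible list with the same solution. Let $F_j(A)$ be the probability that $j$ independent scenarios are irreducible and that their solution has risk in $A$.

Put $s=\lfloor n/R\rfloor$, and draw $j+s$ scenarios. If an irreducible sublist has a solution that satisfies all the other scenarios, it has the same solution as the whole list. It therefore contains all the support constraints, and by irreducibility it equals that set. So at most one sublist has this property, and
$$\binom{j+s}{j}\int(1-v)^s\,dF_j(v)\le1.\tag{5}$$

Fix $j\le k$ and $r\le R$. Put $n'=n-j-s$ and $\theta=4\sqrt{RH}$. For large $R$, we have $\theta\le R$ and $n'-r\ge n/2$. Let $A=\{v:|n'v-r|>\theta\}$. The expected number of irreducible $j$-sublists whose solution violates exactly $r$ scenarios and has risk in $A$ is
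$$\binom nj\frac{\binom{n-j}{r}}{\binom{n'}{r}}\int_Ab(r;n',v)\,(1-v)^s\,dF_j(v).\tag{6}$$

We have
$$\frac{\binom nj}{\binom{j+s}j}\le\Big(\frac n{s+1}\Big)^j\le R^k,\qquad\frac{\binom{n-j}r}{\binom{n'}r}\le e^{rs/(n'-r)}\le e^2 .$$
For $v\in A$, Chernoff's bound gives
$$b(r;n',v)\le\exp\Big(-\frac{(n'v-r)^2}{2\max\{r,n'v\}}\Big)\le e^{-\theta^2/(4R)}=R^{-4k}.$$
By (5), the quantity (6) is at most $e^2R^{-3k}$. Its sum over $j$ and $r$ is at most $1/R$.

Outside this exceptional event, $|n'V(x)-r|\le\theta$. Then $V(x)\le2R/n'$, so $(n-n')V(x)\le k+4\le\sqrt{RH}$. ∎

*Proof of Theorem 4(a).* Put $\gamma=2/\sqrt\beta$, $C_1=5\gamma+10$ and $\tau=L/(C_1\sqrt{RH})\le1/2$. Then (1) reads
$$N^2w^2=\frac{RH}{1+C_1\tau H}.$$

If $\tau<1/H$, return $x^*_{N,R}$ and its fraction of violated scenarios. By Lemma 3, the error is at most $5\sqrt{RH}/N\le Cw$ with probability at least $1-\beta-1/R$.

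Otherwise, reserve $h=\lfloor\tau N\rfloor\ge\tau N/2$ scenarios chosen uniformly at random. On the other $n=N-h$ scenarios, compute $\hat x=x^*_{n,r}$ with
$$r=\min\big\{R,\ \lfloor Rn/N+\gamma\sqrt{\tau R}\rfloor\big\}.$$
Let $\hat v$ be its violation frequency on the reserved scenarios.

*Cost.* Given the full sample, the number of non-reserved scenarios violated by $x^*_{N,R}$ is hypergeometric, with mean at most $Rn/N$ and variance at most $\tau R$. It is at most $r$ with probability at least $1-\beta/4$. In that case $c^T\hat x\le J_R$.

*Accuracy.* By Lemma 3, with probability at least $1-\beta-1/R$,
$$NV(\hat x)\le R+(2\gamma+10)\sqrt{RH}\le2R .$$
The reserved scenarios are independent of $\hat x$. Except on a further event of probability $\beta/4$, we therefore have
$$|h\hat v-hV(\hat x)|\le\gamma\sqrt{hV(\hat x)}\le\gamma\sqrt{2\tau R}.$$
Since $\tau H\ge1$, this gives $|\hat v-V(\hat x)|\le C\sqrt{R/\tau}/N\le Cw$.

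*Slack.* On the same events, using $\sqrt{\tau R}\le\tau\sqrt{RH}$,
$$\nu(\hat x)\le r+h\hat v\le R+(5\gamma+10)\,\tau\sqrt{RH}=R+L .$$
The total failure probability is at most $2\beta$ for large $R$. ∎

## Appendix IV. Proof of Theorem 5

We embed the catalogue in $\mathbb R^d$. Convex combinations of many designs could now evade the constraints, so we add scenarios that exclude them. Put
$$\sigma=\min\{d^{2/3},\sqrt{Rd}/L\},\qquad s=32\lceil\sigma\rceil,\qquad\ell=\lfloor d/(3s)\rfloor,\qquad D=s\ell .$$
Then $\ell$ is large when $d$ is large, and $D+2s\le d$. Let $\lambda^2R=\ell/100$, take $\Lambda$ and $W_0$ from Proposition 1 with $|\mathcal R|=1$, and set
$$W_1=11\sqrt{R\ell/s},\qquad W=L+2W_1+1+W_0 .$$
The choice of $\sigma$ gives $L\le C\sqrt{R\ell/s}$ and $s\le C\ell^2$. Hence $W\le C\sqrt{R\ell/s}$, and $W\le R/64$ when $d\le c_0R$.

Let $y$ be the largest integer with
$$y+\frac{8R}{s}\Big(1-\frac yN\Big)\le R-W_1 .$$
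Then $R/2\le y\le R$. Take one block of level $y$. For large $\ell$, it has $M\le2^{\ell/2}$ designs.

*The program.* Split $\{1,\dots,D\}$ into $\ell$ groups of size $s$. For each design, choose a set $S_a$ by taking one uniformly random element of each group. By the inequality of arithmetic and geometric means, a fixed set of size at most $D/2$ contains $S_a$ with probability at most $2^{-\ell}$. Since
$$2^D(M2^{-\ell})^{2s+1}<1,$$
we can fix the $S_a$ so that every set of size at most $D/2$ contains $S_a$ for at most $2s$ designs.

Define
$$v_a=(\mathbf 1_{S_a},\,a,\,a^2,\dots,a^{2s}),$$
padded with zeros to lie in $\mathbb R^d$. Any $2s$ or fewer of these vectors are linearly independent, by the Vandermonde determinant. Let $\mathcal X=\operatorname{conv}\{0,v_1,\dots,v_M\}$. The cost is minus coordinate $D+1$, so that $c^Tv_a=-a$.

Besides its bits, a scenario contains $G\in\{0,1,\dots,D\}$, where each nonzero value has probability $8R/(ND)$. It *accepts* design $a$ if $B_a=0$ and $G\notin S_a$. The set $\mathcal X_\delta$ is the convex hull of $0$ and the accepted $v_a$.

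*The event $E$.* Let $n_a$ be the number of scenarios that do not accept $a$. Given $p$, the difference $n_a-Y_a$ is binomial with mean $(8R/s)(1-p_a)$. Since $0\le p_a-y/N\le\lambda$, this mean is within $\sqrt{R\ell/s}$ of $(8R/s)(1-y/N)$. Let $E$ be the intersection of the following events.

1. $y-W_0<\min_aY_a\le y$.
2. For every $a$, $\;R-2W_1-1\le n_a-(Y_a-y)\le R$.
3. Every subset of $\{1,\dots,D\}$ of size above $D/2$ contains the value $G$ of more than $2R$ scenarios.
4. For all $a\ne b$, more than $R/64$ scenarios have $G=0$, $B_a=0$ and $B_b=1$.

The first event fails with probability at most $\beta/4$. By the choice of $y$, the second holds if every $n_a-Y_a$ is within $10\sqrt{R\ell/s}$ of its mean. Since $\ell\le R/s$, Bernstein's inequality bounds its failure probability by $2Me^{-4\ell}$. Chernoff's bound gives $2^De^{-R/2}$ for the third event and $M^2e^{-R/160}$ for the fourth. Thus $\Pr(E)\ge1-\beta/2$ when $C\le d\le c_0R$.

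*The decision.* Assume $E$, and let $x$ be $(R,L)$-optimal. By the first two events, some design has $n_a\le R$. Hence $J_R<0$ and $x\ne0$.

Let $S$ be the set of positive coordinates of $x$ among the first $D$. Every scenario with $G\in S$ is violated, so the third event gives $|S|\le D/2$. A representation of $x$ as a nonnegative combination of the $v_a$ can use only designs with $S_a\subseteq S$. There are at most $2s$ of these, so the representation is unique. Consequently, $x$ satisfies a scenario exactly when all the designs in its representation are accepted.

By the first two events, every design has $n_a\ge R+L-W$. If the representation used two designs, the fourth event would give $\nu(x)>R+L$. So $x$ is a positive multiple of a single $v_a$, and $n_a\le R+L$. The first two events then give $|Y_a-y|\le W$. Finally,
$$V(x)=1-(1-p_a)\Big(1-\frac{8R}{Ns}\Big),$$
which has slope at least $1/2$ in $p_a$.

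By Lemma 2, the unattainable accuracy is at least
$$c_0\frac RN\sqrt{\frac\lambda W}\ \ge\ c_0\frac{\sqrt R}{N}\,s^{1/4}\ \ge\ c_0\frac{\sqrt R}{N}\,\sigma^{1/4}.\qquad∎$$

## References

[1] M. Picallo and F. Dörfler, "Sieving out unnecessary constraints in scenario optimization with an application to power systems," *IEEE Conf. on Decision and Control*, 2019. Corrected version: arXiv:1907.09822.

[2] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Automatic Control*, 2006.

[3] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optimization*, 2008.

[4] M. C. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality," *J. Optimization Theory and Applications*, 2011.

[5] G. C. Calafiore, "Random convex programs," *SIAM J. Optimization*, 2010.

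[6] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM J. Optimization*, 2008.

[7] M. C. Campi and S. Garatti, "Wait-and-judge scenario optimization," *Mathematical Programming*, 2018.

[8] S. Garatti and M. C. Campi, "Risk and complexity in scenario optimization," *Mathematical Programming*, 2022.

[9] M. C. Campi and S. Garatti, "Compression, generalization and learning," *J. Machine Learning Research*, 2023.

[10] L. Romao, A. Papachristodoulou and K. Margellos, "On the exact feasibility of convex scenario programs with discarded constraints," *IEEE Trans. Automatic Control*, 2023.

[11] G. O. Berger, "Improved compression bounds for scenario decision making," arXiv:2501.08884, 2025.

[12] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.

[13] C. Shang and F. You, "A posteriori probabilistic bounds of convex scenario programs with validation tests," arXiv:1903.11734, 2019.

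[14] B. Efron, "Tweedie's formula and selection bias," *J. American Statistical Association*, 2011.

[15] I. Andrews, T. Kitagawa and A. McCloskey, "Inference on winners," *Quarterly J. Economics*, 2024.

[16] D. Kivaranovic and H. Leeb, "On the length of post-model-selection confidence intervals conditional on polyhedral constraints," *J. American Statistical Association*, 2021.

[17] M. Gastpar, I. Nachum, J. Shafer and T. Weinberger, "Fantastic generalization measures are nowhere to be found," *Int. Conf. on Learning Representations*, 2024.

[18] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete & Computational Geometry*, 1989.
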